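# Near-optimal Regret From Bayesian Quantiles: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tossou, Dimitrakakis and Basu state that their algorithm BUCRL has regret $\tilde O(\sqrt{DSAT})$, at every horizon $T$, in any Markov Decision Process with $S$ states, $A$ actions and diameter $D$. We show that this statement is false: its failure probability can exceed the promised $\delta$ by an unbounded factor. We then prove the same inequality, with the same constants and simultaneously for all $T$, for a repaired algorithm. The repair changes the quantile level and rebuilds the posterior of one state-action pair at a time, from fresh samples. The proof uses only the optimality equations and standard martingale inequalities.

## 1 Introduction

An optimistic learner in an unknown Markov Decision Process (MDP) plans with the samples that also define its confidence bounds. Its value function may therefore fit the noise in those samples. Ruling this out by a union bound costs a factor $\sqrt S$, and avoiding that factor is the main obstacle to optimal regret.

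**Problem Formulation.** There are $S\ge2$ states, $A$ actions and $M=SA$ pairs $x=(s,a)$. Playing $x$ yields a reward in $[0,1]$ with mean $r_x$, and a next state drawn from $p_x$.

**Definition 1 (Diameter).** Let $\tau_s(s')$ be the least expected time to reach $s$ from $s'$, with $\tau_s(s)=0$. The diameter is $D=\max_{s,s'}\tau_s(s')\ge1$. We assume it is finite.

With $g^*$ the optimal gain, the regret is $\mathcal R(T)=\sum_{t\le T}(g^*-r_{x_t})$. Our theorems also hold with observed rewards in place of their means. The learner knows none of $r,p,D,T$.

The main theorem of [1] asserts that, with probability at least $1-\delta$, BUCRL satisfies

$$\mathcal R(T)\le20\sqrt{\mu DTSA\,L\ln T}+9DSA\,L,\tag{1}$$

where

$$\mu=\min\{S,\log_2^2 2D\},\qquad L=\ln(B/\delta),\qquad B=9S\sqrt{TDSA}\,\ln(TSA).$$

We have read the factor $\log T$ of [1] as $\ln T$, which gives a smaller bound than base 2.

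**Related Work.** Jaksch et al. [3] proved the lower bound $\Omega(\sqrt{DSAT})$ and developed the optimistic framework used here. The argument of [1] derives Beta quantile estimates through Sturm's theorem and then invokes the analysis of UCRL-V [2]. Boone and Zhang [4] obtain the optimal rate efficiently for very large $T$. Zamir, Zurek and Chen [5] reduce the lower-order term to $HS^2A$ when the optimal bias span $H\le D$ is known, and to $H^2S^3A$ otherwise. These results have a sharper leading term, but do not imply (1), whose lower-order term is linear in $S$. We know of no earlier valid proof of (1) for any algorithm.

Several of our ingredients are borrowed:

- The priors and the planning operator come from [1, 2].
- Fresh batches and a union bound over update orders were used by Zhang, Chen, Lee and Du [6] for time-inhomogeneous episodic MDPs. This is the closest earlier technique.
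- The one-parameter leave-one-out construction adapts Agarwal, Kakade and Yang [7].
- Our use of discarded samples is inspired by Moser and Tardos [8].
- The quadratic potential repackages the total-variance argument of [9, 10].
- Our quantile estimate is a variant of the classical Hellinger bounds for binomial tails [11].

**Our Contributions.**

- We prove (1) for a repaired BUCRL (Section 2). The new idea is to discard batches at random times.
- We show that (1) is false for the published algorithm, so some repair is necessary (Section 3).

## 2 Algorithms Description and Analysis

**Posterior and Quantiles.** Each observed reward is replaced by a Bernoulli bit with that mean. After $y$ successes in $n$ trials, the *upper quantile at level* $\alpha$ is the $(1-\alpha)$-quantile of $\mathsf{Beta}(y+1,n-y)$, or $1$ if $y=n$. Applied to the reward bits of $x$, it gives $\hat r_x$. Applied to the transitions from $x$ into a set $F$, it gives $\hat p_x(F)$. With no samples, all upper quantiles equal $1$.

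**Planning.** One sweep of the extended value iteration of [2] is $\mathcal Lu(s)=\max_aQ_{s,a}(u)$, where

$$Q_x(u)=\hat r_x+\min u+\int_{\min u}^{\max u}\hat p_x(\{u>y\})\,dy.$$

**The published algorithm.** BUCRL uses all past samples. Its levels are $\delta/(4SA\ln2t)$ for rewards and $\delta_p=\delta/(8S^2A\ln 2t)$ for transitions. Each episode follows a policy that is greedy for some iterate $\mathcal L^i0$. It ends once $\sum_xN_k(x)/\max\{1,N_{t_k}(x)\}\ge1$, where $N_k$ and $N_{t_k}$ count visits during and before the episode.

**Algorithm 1 (repaired BUCRL).** Each pair $x$ keeps an *active batch* of $n_x$ samples and a *buffer*. Both start empty, and we set $n_x=1$ for the empty batch. Quantiles use only the active batch, at level $\alpha_{n_x}$, where

$$\alpha_n=\frac{\delta}{15S^3A\sqrt n}.$$

In round $t$:

1. Let $(g_t,h_t)$ solve $g+h=\mathcal Lh$ with $\max h=0$.
2. Play an action maximizing $Q_{s_t,a}(h_t)$ to within $t^{-1/2}$. Add the sample to the buffer of $x_t$.
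3. With probability $1/(6n_{x_t})$, *refresh* $x_t$: discard its active batch, make its buffer the active batch, and start an empty buffer.

If $S\le60+6\ln(1/\delta)$, no coin is needed, and we refresh when the buffer reaches size $2n_{x_t}$. We call this the *doubling case* and the other the *random case*. By the contraction in A.3, $O(t\log t)$ sweeps achieve the accuracy in step 2, so planning takes polynomial time.

**Theorem 1 (Upper Bound on the Regret).** For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies (1) simultaneously for all $T\ge1$.

The proof, in A.1, telescopes one potential function using the four propositions below. They are proved in A.2–A.5.

Define the *excess* of an upper quantile $\hat p$ for a true probability $p$, computed from a batch of size $n$, as

$$Z=n\big(\arcsin\sqrt{\hat p}-\arcsin\sqrt p\big)_+^2.$$

**Proposition 1 (Beta Quantile).** For $n$ independent $\mathsf{Bern}(p)$ trials and level $\alpha$, we have $\mathbb P(\hat p<p)\le\alpha$ and $\mathbb P(Z>z)\le e^{-z}/\alpha$ for all $z\ge0$.

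**Proposition 2 (Planning and Optimism).** Write $\mathrm{sp}(u)=\max u-\min u$.

(a) The equation in step 1 has a unique solution. This remains true if one $Q_x$ is replaced by $u\mapsto\theta+\max u$. The resulting solutions $h^{x,\theta}$ satisfy
$$\mathrm{sp}(h^{x,\theta}-h^{x,\theta'})\le(1+\max_yn_y)\,|\theta-\theta'|.$$

(b) On an event $\mathcal E$ of probability at least $1-\delta/4$, we have $g_t\ge g^*$ and $-D\le h_t\le0$ for all $t$, and every excess of every batch of size $n$ is at most $S+2\ln(1/\alpha_n)$.

Now fix $T$, and put $R=\sqrt{\mu DTML\ln T}$ and $\rho=R/T$. Since $\mathcal R(T)\le T$, the bound (1) is trivial unless $T\ge2$ and $\rho<1/20$. We assume both. Then $L>3.9$ and $T>400ML\ln T$, so $T>3\cdot10^4$. It follows that

$$\ln T>10,\qquad\ln B>10,\qquad T>4\cdot10^4M,\qquad\ln(4M)\le L.\tag{2}$$

Choose a grid of at most $2DT^{3/2}$ values of $\theta$ that comes within $T^{-3/2}$ of every point of $[-D,1]$. Let $\mathcal F_x$ consist of all sets $\{h^{x,\theta}>y\}$ with $\theta$ in the grid and $y$ real. This family is small, and *it does not depend on the samples of $x$*.

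Let $Z_x$ be the largest excess among $\hat r_x$ and the $\hat p_x(F)$ with $F\in\mathcal F_x$. Write $Z_t$ and $n_t$ for the values of $Z_{x_t}$ and $n_{x_t}$ at the start of round $t$. Put $w_t=Z_t/n_t$ and $\sigma_t^2=\mathrm{Var}_{p_{x_t}}(h_t)$.

**Proposition 3 (One-step Error).** On $\mathcal E$, for $t\le T$,

$$Q_{x_t}(h_t)-r_{x_t}-p_{x_t}h_t\le2\sqrt{\mu(c_1\sigma_t^2+c_2)w_t}+Dw_t+T^{-1/2},$$

where $(c_1,c_2)=(1,\frac14)$ if $\mu=S$, and $(c_1,c_2)=(\frac38,1)$ otherwise.

**Proposition 4 (Total Excess).** Let $K$ be the number of refreshes in $T$ rounds. Apart from an event of probability at most $\delta/2$ that does not depend on $T$, and one of probability at most $2e^{-2L}$, the event $\mathcal E$ implies

$$K+1\le2M\ln T,\qquad\sum_{t\le T}w_t\le36ML\ln T.$$

This is where the factor $\sqrt S$ disappears. The coin makes $\sum_tZ_t/(6n_t)$ comparable to the sum of the excesses at refresh times. A discarded batch enters no later computation. So, for a fixed order of refreshes, those excesses can be integrated out one at a time, and a union bound over orders costs only $\ln M$ per refresh.

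## 3 Analysis of the Published Algorithm

**Theorem 2 (Counterexample).** There is $c>0$ such that the following holds for all large integers $m$. For $\delta=m^{-8m}$ and $T=m^{200}$, there is an MDP with $S=m^{17}$, $A=2$ and $D=S-1$ on which BUCRL satisfies

$$\mathbb P\big(\mathcal R(T)\ge T^{3/4}\big)\ge c\,\delta\,m/\ln m.$$

Here the right side of (1) is $m^{117.5+o(1)}$, which is below $T^{3/5}$. Thus (1) fails with probability much greater than $\delta$, even at one fixed horizon and whatever constants replace 20 and 9.

The reason is that BUCRL's levels allow for about $\ln T$ inspections of each quantile, while its short episodes make many more. One unlucky inspection can exclude an optimal action until time $T$. The proof is in A.6 and allows any tie-breaking rule.

## 4 Conclusion

The inequality announced in [1] is attainable with Bayesian quantiles, but BUCRL as published does not satisfy it. Our counterexample uses very small $\delta$ and exploits the quantile level. We do not know whether correcting the level alone, while keeping all samples and the original episodes, would give (1).

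## Appendix A: Proofs

The standard facts (F1)–(F4) are stated in Appendix B.

### A.1 Proof of Theorem 1

Work on $\mathcal E$ and assume the conclusions of Proposition 4. Step 2, the bound $g_t\ge g^*$, Proposition 3 and the AM–GM inequality give

$$p_{x_t}h_t-h_t(s_t)\ge g^*-r_{x_t}-e_t,$$

where

$$e_t=\frac{4\rho c_1\sigma_t^2}D+4\rho c_2+\Big(\frac\mu{4\rho}+1\Big)Dw_t+T^{-1/2}+t^{-1/2}.$$

We cancel the variance term with a convex potential. Put

$$\beta=(8c_1+\tfrac25)\rho<1,\qquad\phi(y)=y+\frac{\beta y^2}{2D},\qquad\psi_t=\phi\circ h_t.$$

Then $p_{x_t}\psi_t=\phi(p_{x_t}h_t)+\beta\sigma_t^2/(2D)$. Also $1-\beta\le\phi'\le1$ on $[-D,0]$. Since $e_t\ge0$ and $g^*-r_{x_t}\le1$, the mean value theorem yields

$$g^*-r_{x_t}\le\beta+e_t-\frac{\beta\sigma_t^2}{2D}+p_{x_t}\psi_t-\psi_t(s_t).\tag{3}$$

Apply (F3) with $\lambda=\rho/5$ and $u=2L$ to $X_t=(p_{x_t}\psi_t-\psi_t(s_{t+1}))/D$, set to zero when $\mathrm{sp}(h_t)>D$. Its conditional variance is at most $\sigma_t^2/D^2$, because $\phi$ is 1-Lipschitz on $[-D,0]$. The function $\psi_t$ changes only at refreshes. Telescoping therefore gives, except with probability $e^{-2L}$,

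$$\sum_{t\le T}\big(p_{x_t}\psi_t-\psi_t(s_t)\big)\le\frac\rho{5D}\sum_{t\le T}\sigma_t^2+\frac{10DL}\rho+D(K+1).$$

When we sum (3), the variance terms cancel exactly:

$$\mathcal R(T)\le(8c_1+4c_2+\tfrac25)R+\Big(\frac\mu{4\rho}+1\Big)D\sum_{t\le T}w_t+\frac{10DL}\rho+D(K+1)+3\sqrt T.$$

Now use $\rho R=\mu DML\ln T$, Proposition 4 and (2). Term by term,

$$\frac{\mathcal R(T)}R\le(8c_1+4c_2+0.4)+\Big(9+\frac{1.8}\mu\Big)+\frac{0.5}\mu+0.01+\frac{0.22}{\sqrt\mu}.$$

This is at most $19.72$ if $\mu=S\ge2$, and at most $18.93$ otherwise. By (F4), using observed rewards adds at most $\sqrt{TL}\le0.23R$, except with probability $e^{-2L}$. So (1) holds under either convention.

Since $e^{-2L}\le\delta/(648\,T\ln^22T)$, the failure probability over all horizons is at most $\delta/4+\delta/2+\sum_{T\ge2}4e^{-2L}<\delta$. ∎

### A.2 Proof of Proposition 1

Let $Y$ be the number of successes, and $\mathbb P_v$ its law under success probability $v$. The upper quantile $U(y)$ increases with $y$. By the Beta–Binomial identity, it solves $\mathbb P_{U(y)}(Y\le y)=\alpha$ for $y<n$. Hence $U(y)<p$ implies $\mathbb P_p(Y\le y)\le\alpha$, which gives the first claim.

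Write $p=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and put $\omega=\sqrt{z/n}$. We may assume $\varphi+\omega<\pi/2$, as otherwise $Z\le z$. Put $v=\sin^2(\varphi+\omega)$, and let $y$ be least with $U(y)>v$. Then $\{Z>z\}=\{Y\ge y\}$ and $\mathbb P_v(Y\le y)\ge\alpha$. Multiplying Markov's inequalities for $\lambda^Y$ and $\lambda^{-Y}$ gives

$$\alpha\,\mathbb P_p(Y\ge y)\le\inf_{\lambda\ge1}\big[(1-p+p\lambda)(1-v+v/\lambda)\big]^n=\cos^{2n}\omega\le e^{-z}.\qquad∎$$

Both claims also hold for an empty batch, where $\hat p=1$ and $Z\le\pi^2/4<\ln(1/\alpha_1)$.

### A.3 Proof of Proposition 2

**(a)** Let $\eta=1/(1+\max_yn_y)$. Every upper quantile is at least $1-\alpha_n^{1/n}\ge1/(n+1)\ge\eta$. Subtracting $\eta$ from the integrand of $Q_x$ shows that

$$\mathcal Lu=\eta\max u+(1-\eta)\mathcal L'u,$$

where $\mathcal L'$ is monotone and commutes with adding constants. Such a map is nonexpansive in span. So $\mathcal L$ is a $(1-\eta)$-contraction modulo constants, and has a unique fixed point modulo constants.

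The modified operator has the same form. Changing $\theta$ to $\theta'$ changes one coordinate of its output by at most $|\theta-\theta'|$. The fixed point therefore moves by at most $|\theta-\theta'|/\eta$ in span.

**(b)** Generate in advance each pair's sequence of samples and its sequence of batch sizes. The sizes are independent of the samples. *Given all sizes, the batches are independent and each consists of i.i.d. samples.*

In the random case, the size $n'$ that follows $n$ is geometric with mean $6n$. A sum of $n'$ independent standard exponentials is exponential with mean $6n$. So Jensen's inequality gives $\mathbb E[(n/n')^\gamma\mid n]\le6^{-\gamma}\Gamma(1-\gamma)$ for $0<\gamma<1$. In particular,

$$\mathbb E[(n/n')^{1/2}\mid n]\le\tfrac34,\qquad\mathbb E[(n/n')^{1/5}\mid n]\le e^{-1/5}.\tag{4}$$

The first bound also holds in the doubling case.

Let $\mathcal E$ be the event that every batch satisfies the following:

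- $\hat r_x\ge r_x$;
- $\hat p_x(F)\ge p_x(F)$ for every upper level set $F$ of $h^*$ (see F1) and of each $-\tau_s$;
- all $2^S+1$ excesses are at most $S+2\ln(1/\alpha_n)$.

The first two items involve at most $1+(S+1)(S-1)=S^2$ nontrivial inequalities. By Proposition 1, a batch of size $n$ fails with probability at most $(S^2+1)\alpha_n$. Empty batches never fail. By (4),

$$\mathbb P(\mathcal E^c)\le M\cdot\tfrac54S^2\alpha_1\sum_{j\ge1}(3/4)^j=\delta/4.$$

On $\mathcal E$, we have $Q_x(f)\ge r_x+p_xf$ for $f=h^*$ and for $f=-\lambda\tau_s$ with $\lambda>0$. Drop the index $t$. If $h-h^*$ attains its minimum $c$ at $s$, then

$$g+h(s)=\mathcal Lh(s)\ge c+\mathcal Lh^*(s)\ge g^*+h(s).$$

So $g\ge g^*$.

Next choose $s$ with $h(s)=0$. The equation at $s$ gives $g\le1$. Let $\lambda>1$. If $h+\lambda\tau_s$ attained its minimum $c$ at some $s'\ne s$, then

$$1+h(s')\ge\mathcal Lh(s')\ge c-\lambda(\tau_s(s')-1)=h(s')+\lambda,$$

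which is impossible. The minimum is therefore $0$, attained at $s$. Letting $\lambda\downarrow1$ gives $h\ge-D$. ∎

### A.4 Proof of Proposition 3

Drop the index $t$, and put $\epsilon=T^{-1/2}$ and $G(y)=p_x(h>y)$. For $\theta=Q_x(h)\in[-D,1]$, uniqueness gives $h=h^{x,\theta}$. All active batches have size less than $T$. So the nearest grid point gives a solution within $\epsilon$ of $h$ in span. Hence for every $y$ there is $F\in\mathcal F_x$ with

$$\{h>y+\epsilon\}\subseteq F\subseteq\{h>y\}.$$

It follows that $\arcsin\sqrt{\hat p_x(h>y+\epsilon)}\le\arcsin\sqrt{G(y)}+\sqrt w$. Since $(\sin^2)''\le2$,

$$\hat p_x(h>y+\epsilon)\le G(y)+2\sqrt{w\,G(y)(1-G(y))}+w.$$

Also $\hat r_x\le r_x+\sqrt w$, because $\sin^2$ is 1-Lipschitz. Integrating over $[-D,0]$ gives

$$Q_x(h)-r_x-p_xh\le2(\tfrac12+I)\sqrt w+Dw+\epsilon,\qquad I=\int_{-D}^0\sqrt{G(1-G)}\,dy.$$

We bound $I$ in two ways.

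*First bound.* Up to a constant, $h$ is a positive combination of at most $S-1$ indicators of nested sets. The integral $I$ is the sum of the standard deviations of these terms. Their covariances are nonnegative, so $I\le\sigma\sqrt{S-1}$. By Cauchy–Schwarz, $(\frac12+I)^2\le S(\sigma^2+\frac14)$.

*Second bound.* Shrink $[-D,0]$ by the factor $1/D$ about $\bar h=p_xh$. The resulting interval has length 1 and contributes at most $\frac12$ to $I$. On the rest of $[-D,0]$,

$$\int\frac{dy}{2|y-\bar h|}\le\ln D,\qquad\int2|y-\bar h|\,G(1-G)\,dy\le\sigma^2.$$

So $I\le\frac12+\sigma\sqrt{\ln D}$, and

$$(\tfrac12+I)^2\le(1+\tfrac83\ln D)(1+\tfrac38\sigma^2)\le\log_2^2(2D)\,(1+\tfrac38\sigma^2).\qquad∎$$

### A.5 Proof of Proposition 4

Put $\ell=4L-\ln(4M)$. Then $e^\ell\ge1600S^5AD^2T^2/\delta^4$, while $|\mathcal F_x|+1\le4SDT^{3/2}$. So $e^\ell$ exceeds both $(|\mathcal F_x|+1)/\alpha_T$ and $\alpha_T^{-2}$.

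For any choice of active batches, define $J_x=\min\{S,(Z_x-\ell)_+\}$ if $n_x<T$, and $J_x=0$ otherwise. Write $J_t$ for the value of $J_{x_t}$ in round $t$. On $\mathcal E$, we have $Z_t\le\ell+J_t$.

**Doubling case.** By (2), $S\le6L$, so $Z_t\le10L$. Each pair uses at most $1+\log_2T$ batches, and each batch contributes at most 2 to $\sum_t1/n_t$. Both claims follow.

**Random case.** Here $M>60$, so $\ln T>14$ by (2). Also $\ln(4/\delta)\le M/6$.

*Step 1: there are few refreshes.* Let $K_t$ count the refreshes in the first $t$ rounds. Let $n'_x$ be the size that the current buffer of $x$ will have when it becomes active. Consider

$$\Phi_t=e^{K_t/5}\prod_x\mathbb E\big[(n'_x)^{-1/5}\mid\text{first }t\text{ rounds}\big].$$

In each round, only the conditional expectation of the played pair changes. It evolves as a martingale until it reaches $n^{-1/5}$ at a refresh. It is then replaced by at most $e^{-1/5}n^{-1/5}$, by (4). So $\Phi$ is a supermartingale, with $\Phi_0\le e^{-M/5}$.

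The conditional mean of $n'_x$ is the current buffer size plus $6n_x$. At time $T$ these means sum to at most $6(T+M)\le MT/5$. Jensen's inequality and AM–GM give $\Phi_T\ge e^{K/5}(T/5)^{-M/5}$. By (F2), with probability at least $1-\delta/4$, at all the horizons considered,

$$K+10\ln(4/\delta)\le M\ln\frac T{5e}+15\ln(4/\delta)\le M\ln T.\tag{5}$$

*Step 2: discarded batches have small total excess.* Condition on all batch sizes. Fix a sequence of $k=\lfloor M\ln T\rfloor$ pairs, and imagine refreshing them in that order. Let $J^{(i)}$ be the value of $J_x$ for the $i$-th pair just before its refresh. Let $\mathcal B_i$ be the batch then discarded.

Given all batches other than $\mathcal B_i$, the family $\mathcal F_x$ at this step is fixed. Proposition 1 and a union bound give $\mathbb P(J^{(i)}>z\mid\text{other batches})\le e^{-z}$. Thus

$$\mathbb E\big[e^{3J^{(i)}/4}\mid\text{other batches}\big]\le4.$$

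None of $J^{(i+1)},\dots,J^{(k)}$ depends on $\mathcal B_i$. Integrating out $\mathcal B_1$, then $\mathcal B_2$, and so on, gives $\mathbb E\exp(\frac34\sum_iJ^{(i)})\le4^k$.

Apply Markov's inequality and take a union bound over the $M^k$ sequences. Under (5), the actual order of refreshes is a prefix of one of them. Let $\xi_t$ indicate a refresh in round $t$. Then, except with probability $e^{-2L}$,

$$\sum_{t\le T}\xi_tJ_t\le\tfrac43\big(M\ln T\ln(4M)+2L\big).\tag{6}$$

*Step 3: refresh times are a fair sample.* Let $q_t=1/(6n_t)$. For $y_t\in[0,1]$ determined before the coin of round $t$, (F3) applied to $(q_t-\xi_t)y_t$ gives

$$(1-\lambda)\sum q_ty_t\le\sum\xi_ty_t+u/\lambda.$$

First take $y_t=1$, $\lambda=\frac1{10}$ and $u=\ln(4/\delta)$. This event does not depend on $T$, and (5) gives

$$\sum q_t\le\tfrac{10}9M\ln T.$$

Next take $y_t=J_t/S$, $\lambda=\frac14$ and $u=2L$. Then (6) gives

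$$\sum q_tJ_t\le\tfrac{16}9M\ln T\ln(4M)+11SL.$$

Combining these with $\ln(4M)\le L$ and $\ln T>14$,

$$\sum_{t\le T}w_t\le6\sum_{t\le T}q_t(\ell+J_t)\le6\Big(\frac{46}9+\frac{11}{14}\Big)ML\ln T\le36ML\ln T.\qquad∎$$

### A.6 Proof of Theorem 2

**The MDP.** The states form a cycle, and both actions lead deterministically from $s$ to $s+1$. Rewards are 1, except for *failures*, which pay 0. Action 1 fails with probability $\varepsilon=m^{-30}$, and action 2 with probability $(1+3/m)\varepsilon$. Generate each pair's rewards in advance, and put $N=m^{36}$.

Up to time $T$, the reward levels lie between $\alpha=\delta/(8S\ln2T)$ and $\bar\alpha=\delta/(8S\ln2)=O(\alpha\ln m)$. For large $m$, we have $m^{-9m}\le\alpha\le m^{-8m}$ and $\ln(1/\delta_p)\le m^2$.

Let $\Lambda=1-\hat r$ after $i$ failures in $n$ plays. It is $0$ if $i=0$. Otherwise $\mathbb P(\mathsf{Binom}(n,\Lambda)\ge i)$ equals the level. So $\Lambda$ increases with $i$ and with the level, and decreases with $n$. Since $\mathbb P(\mathsf{Binom}(n,\Lambda)\ge j)\le(n\Lambda)^j/j!$,

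$$\Lambda\ge d_j/n\quad\text{whenever }i\ge j\ge1,\qquad d_j=(j!\,\alpha)^{1/j}.\tag{7}$$

**Action 2 is estimated well.** Let $\mathcal G$ be the event that action 2 satisfies the following in every state, for all $n\le T$ and all levels in $[\alpha,\bar\alpha]$:

- $\Lambda\le(1+3/m)\varepsilon$;
- $\Lambda\ge(1+2/m)\varepsilon$ if $n\ge N$.

For $n\ge N$, an excess of at most $m^3$ gives $\hat r-r=O(\varepsilon m^{-3/2})$, by the Taylor bound in A.4. Proposition 1, applied at the two extreme levels, gives $\mathbb P(\mathcal G^c)\le ST(\bar\alpha+e^{-m^3}/\alpha)=o(1)$.

**The planner compares indices.** On $\mathcal G$, the iterates $u_i=\mathcal L^i0$ satisfy

$$1+u_i(s)\ge u_{i+1}(s)\ge1-2\varepsilon+u_i(s+1).$$

So their span is at most $2S\varepsilon=2m^{-13}$. The optimistic transition of a pair played $n\ge1$ times moves mass $1-\delta_p^{1/n}\le m^2/n$ from $s+1$ to a best state. Each state therefore selects an action minimizing an index $I$ with

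$$\Lambda-2m^{-11}/n\le I\le\Lambda.\tag{8}$$

The upper bound also holds for $n=0$.

**An unlucky event for action 1.** Fix a state. Let $\nu_i$ be the play number of the $i$-th failure of action 1. Call this failure an *alarm* if $\Lambda>\varepsilon$ just after it, at level $\bar\alpha$. For $m\le j<2m$, we have $m^{-9}\le d_j\le2m^{-3}$. Put

$$b_j=\Big\lfloor\frac{d_j}{(1+6/m)\varepsilon}\Big\rfloor\in[m^{21}/2,\,2m^{27}],$$

and let $E_j$ be the event that $\nu_j\le b_j$ and no earlier failure is an alarm. By (7), failure $j$ is an alarm on $E_j$, so these events are disjoint. Moreover,

$$\mathbb P(\nu_j\le b_j)\ge\binom{b_j}j\varepsilon^j(1-\varepsilon)^{b_j}\ge(e^{-12}-o(1))\alpha.$$

Failure $i$ can be an alarm at play $n$ only if $\mathbb P(\nu_i\le n)<\bar\alpha$. So it is an alarm with probability at most $\bar\alpha$. Another failure then occurs within $b_j$ plays with probability at most $b_j\varepsilon\le2m^{-3}$. Earlier alarms therefore remove at most $4m^{-2}\bar\alpha=o(\alpha)$, and $\mathbb P(E_j)=\Omega(\alpha)$.

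These events are independent across states and independent of $\mathcal G$. Hence $\mathcal G$ holds together with some $E_j$ in some state $s$ with probability $\Omega(Sm\alpha)=\Omega(\delta m/\ln m)$.

**Action 1 is then abandoned.** Assume this event, and let $n_1,n_2$ be the counts of the two actions at $s$. While $n_1<\nu_j$, (8) gives $I_1\le\varepsilon$. Once $n_2\ge N$, it gives $I_2>\varepsilon$. A positive count at most doubles in an episode, so $n_2\le2N$ as long as $n_1<\nu_j$.

Consider the episode in which $n_1$ reaches $\nu_j$, if there is one. States are visited cyclically, so all counts are at most $4N$ when it starts. It therefore lasts at most $4N$ rounds, and visits $s$ at most $4m^{19}+1\le b_j/m$ times. Afterwards $\nu_j\le n_1\le(1+1/m)b_j$. By (7) and (8), at every later episode start up to time $T$,

$$I_1\ge\frac{d_j-2m^{-11}}{n_1}\ge\frac{(1-2m^{-2})(1+6/m)}{1+1/m}\,\varepsilon>(1+3/m)\varepsilon\ge I_2.$$

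So action 1 is played in at most $4m^{27}$ of the $m^{183}$ visits to $s$. Each other visit costs $3m^{-31}$, and no round contributes negatively. Thus $\mathcal R(T)\ge2m^{152}$.

By (F4), using observed rewards lowers this by more than $m^{152}$ with probability at most $e^{-2m^{104}}=o(\delta)$. Since $T^{3/4}=m^{150}$, the theorem holds under either convention. ∎

## Appendix B: Previously known results

**(F1) Optimality equations [12].** If $D<\infty$, there is a function $h^*$ with $g^*+h^*(s)=\max_a(r_{s,a}+p_{s,a}h^*)$. Also $\tau_s(s')=1+\min_ap_{s',a}\tau_s$ for $s'\ne s$.

**(F2) Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\sup_t\Phi_t\ge c)\le\mathbb E\Phi_0/c$.

**(F3) Freedman's inequality, linear form.** Let $X_t$ be martingale differences with $|X_t|\le1$ and conditional variances $v_t$. Let $0<\lambda\le1$ and $u>0$. With probability at least $1-e^{-u}$, for all $T$,

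$$\sum_{t\le T}X_t\le\lambda\sum_{t\le T}v_t+u/\lambda.$$

This follows from (F2) and the inequality $e^y\le1+y+y^2$ for $y\le1$.

**(F4) Azuma–Hoeffding inequality.** If each of $T$ martingale differences lies in a predictable interval of length 1, their sum exceeds $z>0$ with probability at most $e^{-2z^2/T}$.
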